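# Sample-path Risk-constrained Linear Quadratic Regulator: Exact Regret under Light- and Heavy-tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk constraint imposed in expectation says little about the trajectory that a plant actually follows. For the infinite-horizon risk-constrained Linear Quadratic Regulator (LQR), Zhao, You and Başar proved that a stationary affine policy is optimal. When the constraint binds, that policy typically exceeds the cumulative risk budget with probability tending to $1/2$. Under the same assumptions, we show that the optimal average cost is also attained by a deterministic policy that almost surely meets the budget at every sufficiently large horizon $T$. We then determine the least regret compatible with this guarantee, including its leading constant. For power-law noise with tail index $2\beta\in(4,6)$, the scale is $T^{1/\beta}$, and the constant, which may be infinite, comes from a family of Riccati equations. With six finite moments, the scale is $T^{1/3}$. At tail index six, the constant is the lowest eigenvalue of an explicit differential operator. The lower bounds cover randomized history-dependent policies, and an online primal-dual controller matches them.

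## I. Introduction

The LQR minimizes an expected cost and gives no special attention to rare, large disturbances. Tsiamis et al. [2] addressed this by constraining the predictive variance of the state penalty, which needs only four noise moments. Zhao, You and Başar [1] solved the average-cost version: under Slater's condition, a stabilizing stationary affine policy is optimal.

Later work treats partial observations [3], policy gradient and actor-critic methods [4], [5], and temporally coupled states [6]. Talebi and Li [7] study sample-path behaviour through limit theorems for fixed linear policies. In these works the constraint concerns an expectation or a limiting average. Neither ensures that the risk accumulated up to time $T$ is within the budget for time $T$.

This paper strengthens the optimality theorem of [1] by adding that guarantee for all large $T$, and finds its exact price. The controller must hold a reserve of unspent budget, which is threatened in two ways. First, ordinary noise makes the reserve fluctuate like a random walk. Second, one large disturbance can exhaust it, unless the plant rejects that disturbance quickly. The first effect dominates for tail indices above six and the second below six. At six they are of the same order.

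Sample-path constraints on limiting averages in finite Markov decision processes go back to Ross and Varadarajan [8]. Budgets enforced at every horizon appear in [9], [10]. Our treatment of ordinary fluctuations draws on queueing: the inverse-square tradeoff of Berry and Gallager [11], the use of accumulated violation as a multiplier [12], and the cube-root law of Kim and Randhawa [13]. Our limiting diffusion under light tails is that of Ferrari and Spohn [14]. We also use perturbed test functions [15] and the usual separation of large jumps from small ones. To our knowledge, the regret laws below have not been published for the risk-constrained LQR. The main new ingredient is the Riccati price of large disturbances and its interaction with ordinary fluctuations.

Section II formulates the problem. Section III states the main theorem and proves the lower bound. Section IV constructs the controller, and Section V works out an example.

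## II. Problem Formulation

Consider the fully observed system
$$x_{t+1}=Ax_t+Bu_t+w_t, \tag{1}$$
where $x_0$ is fixed and the $w_t$ are i.i.d. with a finite fourth moment. Let $\bar w$ and $W$ be their mean and covariance. Put $\eta_t=w_t-\bar w$, and write $\eta$ for a generic copy. A policy chooses square-integrable inputs $u_t$ that are measurable with respect to $\mathcal F_t$, the $\sigma$-field generated by the past noise and an independent random seed.

We write $|z|_H^2=z^\top Hz$, $z^\pm=\max(\pm z,0)$, and $\|\cdot\|_q$ for the $L^q$ norm. The positive constants $C,c$ do not depend on time and may change between lines.

With $\hat x_t=Ax_t+Bu_t+\bar w$, the predictive variance is
$$r_t=\operatorname{Var}(x_{t+1}^\top Qx_{t+1}\mid\mathcal F_t)=r(\hat x_t),\qquad r(z)=\mathbb E\big(2z^\top Q\eta+\eta^\top Q\eta-\operatorname{tr}QW\big)^2 .$$
Since $r\ge0$, it has the form $|z-z_r|_M^2+\min r$, where $M=4QWQ$. The problem of [1] is
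$$\text{minimize }\ J=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\big(|x_t|_Q^2+|u_t|_R^2\big)\quad\text{subject to }\ J_c=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}r_t\le\rho . \tag{2}$$

**Assumption 1.** $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ is observable. Some policy has $J<\infty$ and $J_c<\rho$.

Let $J^*$ be the value of (2). Define the *reserve* and the *regret* by
$$S_T=\rho T-\sum_{t<T}r_t,\qquad \mathrm{Reg}_T=\mathbb E\sum_{t<T}\big(|x_t|_Q^2+|u_t|_R^2\big)-TJ^* .$$
We call a policy **pathwise feasible** if
$$\mathbb P(S_T\ge0\text{ for all sufficiently large }T)=1\qquad\text{and}\qquad \mathbb ES_T^-=o(T^{1/3}). \tag{3}$$
The second condition prevents a policy from lowering its expected cost through huge overruns on rare events.

The regret will depend on the noise tail, which we describe as follows.

**Assumption 2.** For some $\beta\in[2,3]$, one of the following holds.

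(a) $\mathbb E|\eta|^{2\beta}<\infty$. In this case set $\nu=0$.

(b) $\beta>2$, and $b^\beta\,\mathbb Eh(\eta/\sqrt b)\to\int h\,d\nu$ as $b\to\infty$ for every bounded continuous $h$ vanishing near the origin. Here $\nu$ is a nonzero measure on $\mathbb R^n\setminus\{0\}$, finite away from the origin, whose support spans the range of $W$.

Case (a) always holds with $\beta=2$. Case (b) is multivariate regular variation [16]. It includes Student noise with $2\beta$ degrees of freedom. In both cases $\mathbb P(|\eta|^2>b)\le Cb^{-\beta}$, and $\nu(\sqrt s\,E)=s^{-\beta}\nu(E)$ for Borel sets $E$ and $s>0$.

We will show that (2) always has a pathwise feasible solution, and compute the infimum of $\limsup_T \mathrm{Reg}_T/T^{1/\beta}$ under (3).

## III. The Optimal Regret under Pathwise Feasibility

### A. Reformulation of (2)

We use the main result of [1] in the following form.

**Lemma 1** ([1, Theorems 1 and 2]). *There are $\lambda\ge0$ and a solution $u^*(x)=-Kx+l$ of (2) such that $F=A-BK$ is Schur stable and $\lambda(J_c(u^*)-\rho)=0$. For some $H\succ0$ and some quadratic polynomial $V$,*
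$$|x|_Q^2+|u|_R^2+\lambda(r(\hat x)-\rho)+\mathbb EV(\hat x+\eta)-V(x)=J^*+|u-u^*(x)|_H^2 \tag{4}$$
*for all $x,u$, where $\hat x=Ax+Bu+\bar w$.*

Equation (4) is the average-cost optimality equation of [1] with the square completed. Here $H=R+B^\top PB$, where $P$ is the stabilizing Riccati solution for the state weight $Q+\lambda M$. The function $V$ is the relative value function of [1] minus $\lambda r$.

Except in Corollary 1, we assume that the constraint binds, meaning $\lambda>0$. Then $J_c(u^*)=\rho$.

For the analysis, extend the noise to negative times and let $x_t^*$ be the stationary state process under $u^*$. For every quadratic polynomial $\varphi$, summing its centred expectations along the closed loop gives a quadratic polynomial $\widehat\varphi$ with
$$\widehat\varphi(x)-\mathbb E\widehat\varphi(Fx+Bl+w_0)=\varphi(x)-\mathbb E\varphi(x_0^*). \tag{5}$$
Let $G=\widehat\varphi$ for $\varphi(x)=r(Fx+Bl+\bar w)$. The quadratic part of $G$ has matrix
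$$\Pi=\sum_{j\ge1}(F^j)^\top MF^j .$$
If $\Pi v=0$, then $MF^jv=0$ for all $j\ge1$, so $G(x+v)=G(x)$. Thus $G$ is bounded below, and we add a constant to make $G\ge0$.

With $\Gamma(z)=r(z)+\mathbb EG(z+\eta)$, define
$$\phi(x)=-\tfrac12B^\top\nabla\Gamma(Fx+Bl+\bar w),\qquad g=2\phi^\top H^{-1}\phi,\qquad \gamma=\mathbb Eg(x_0^*),$$
$$\xi_t=\mathbb E[G(x^*_{t+1})\mid\mathcal F_t]-G(x^*_{t+1}),\qquad \sigma^2=\mathbb E\xi_0^2 .$$
The $\xi_t$ are stationary ergodic martingale differences. For an arbitrary policy, put
$$e_t=u_t-u^*(x_t),\quad \delta_t=x_t-x_t^*,\quad y_t=S_t-G(x_t),\quad \mathcal E_T=\sum_{t<T}\mathbb E|e_t|_H^2 .$$

**Lemma 2.** *Every policy satisfies*
$$\mathrm{Reg}_T=\mathcal E_T+\lambda\,\mathbb ES_T+V(x_0)-\mathbb EV(x_T), \tag{6}$$
$$y_{t+1}-y_t=\xi_t+2e_t^\top\phi(x_t^*)+\zeta_t+q_t, \tag{7}$$
*where $\zeta_t=-2\delta_{t+1}^\top\Pi\eta_t$ is a martingale difference and $|q_t|\le C(|e_t|^2+|\delta_t|^2)$. Moreover:*

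1. *$\sum_{t\le T}\mathbb E|\delta_t|^2\le C(1+\mathcal E_T)$.*
2. *If $J<\infty$, then $\sum_{t\le T}\mathbb E|x_t|^2=O(T)$.*
3. *$\gamma>0$.*

*Proof.* Summing (4) gives (6). By (5) and Taylor's formula,
$$\Gamma(\hat x_t)=G(x_t)+\rho-2e_t^\top\phi(x_t)+|Be_t|^2_{M+\Pi}.$$
Also $\mathbb E[G(x_{t+1})\mid\mathcal F_t]-G(x_{t+1})=\xi_t+\zeta_t$, and $\delta_{t+1}=F\delta_t+Be_t$ is $\mathcal F_t$-measurable. Since $\phi$ is affine, (7) follows.

Item 1 follows from the stability of $F$. Observability and $R\succ0$ give
$$|x_t|^2\le C\sum_{j<n}\big(|x_{t+j}|_Q^2+|u_{t+j}|_R^2+|w_{t+j}|^2\big),$$
which proves item 2.

For item 3, let $\tilde e_t$ be the deviations of the Slater policy, and use the deviations $\tau\tilde e_t$ with $0<\tau<1$. Convexity of $r$ gives $\liminf\mathbb ES_T/T\ge c\tau$. If $\gamma=0$, then $\phi(x_t^*)=0$ almost surely, so (7) and items 1 and 2 give $\mathbb ES_T\le C(1+\tau^2T)$. These bounds conflict for small $\tau$. ∎

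Item 2 and (6) also show that $J^*$ is optimal among all our policies, without an a priori bound on the state moments.

Under $u^*$, (7) gives $S_T=\sum_{t<T}\xi_t+O(1)$ in $L^1$. If $\sigma>0$, the martingale central limit theorem yields $\mathbb P(S_T<0)\to1/2$, so $u^*$ is not pathwise feasible. By (6), tightening $\rho$ by a fixed amount incurs linear regret.

### B. The Main Result

We price a large disturbance $v$ through a deterministic LQ problem. For $\mu\ge0$, define the Riccati matrix $P_\mu$ by
$$v^\top P_\mu v=\min_{e_1,e_2,\dots}\ \sum_{j\ge1}\big(|e_j|_H^2+\mu|z_j|_M^2\big),\qquad z_0=v,\quad z_j=Fz_{j-1}+Be_j. \tag{8}$$
Taking $e_j=0$ shows that $P_\mu\preceq\mu\Pi$. Set
$$\Psi(v,b)=\sup_{\mu\ge0}\big(v^\top P_\mu v-\mu b\big),\qquad \chi=\int\Psi(v,1)\,\nu(dv)\in[0,\infty].$$
The function $\Psi(v,b)$ is the Lagrangian dual of the least effort needed to keep the risk caused by $v$ below $b$. By scaling, $\int\Psi(v,s)\,\nu(dv)=\chi s^{1-\beta}$. Finally, let
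$$U(s)=\lambda s+\beta\chi s^{1-\beta},\qquad \kappa=\frac{3\sigma^4}{2\gamma}.$$
If $\beta=3$, $\sigma>0$ and $\chi<\infty$, let $C_*$ be the lowest eigenvalue of
$$-\kappa\psi''+\Big(\lambda s+\frac{3\chi}{s^2}\Big)\psi=C_*\psi,\qquad \psi\in L^2(0,\infty),\quad\psi(0)=0. \tag{9}$$
In all other cases, let $C_*=\inf_{s>0}U(s)$.

**Theorem 1.** *Under Assumptions 1 and 2, with $\lambda>0$,*
$$\inf_{\text{pathwise feasible policies}}\ \limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{T^{1/\beta}}=C_* .$$
*If $C_*<\infty$, the infimum is approached by deterministic policies that solve (2) and satisfy $\sup_t\mathbb E|x_t|^2<\infty$.*

For $\beta<3$, the constant is
$$C_*=\frac{\beta}{\beta-1}\,\lambda^{1-1/\beta}\big(\beta(\beta-1)\chi\big)^{1/\beta}.$$
With six finite moments and $\beta=3$, it is $C_*=a_1(\kappa\lambda^2)^{1/3}$, where $-a_1=-2.338\ldots$ is the first zero of the Airy function.

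**Corollary 1.** *Under Assumption 1 and four noise moments alone, for every $\varepsilon>0$, problem (2) has a deterministic, mean-square bounded, pathwise feasible solution with $\limsup\mathrm{Reg}_T/\sqrt T\le\varepsilon$.*

We record some facts about (9). Let $\psi>0$ be its ground state, normalized by $\int\psi^2=1$, and put $p=\psi'/\psi$. Then
$$\kappa(p'+p^2)=U-C_* . \tag{10}$$
The Frobenius and Liouville–Green expansions give
$$sp(s)\to\tfrac12+\sqrt{\tfrac14+3\chi/\kappa}\quad(s\downarrow0),\qquad p(s)\sim-\sqrt{\lambda s/\kappa}\quad(s\to\infty). \tag{11}$$
The function $p$ is nonincreasing. Otherwise, by (11), a maximal interval on which $p'>0$ has endpoints $0<s_1<s_2<\infty$. Differentiating (10) there gives $U'(s_1)\ge0\ge U'(s_2)$. This is impossible, since $U'$ is either strictly increasing or a positive constant.

### C. Optimality Equation for the Reserve

For an integer interval $I$, write $\langle Z_t\rangle=|I|^{-1}\sum_{t\in I}\mathbb EZ_t$. The next identity is used in both bounds.

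**Lemma 3.** *Let $\beta=3$, $1\le\ell\le|I|$, and $|f^{(i)}|\le C\ell^{-i}$ for $i=1,2,3$. Let an adapted process $y_t$ obey (7), with any $q_t$ such that $\langle|e_t|^2+|\delta_t|^2+|q_t|\rangle\le C\ell^{-2}$. Then*
$$\big\langle|e_t|_H^2+f(y_{t+1})-f(y_t)\big\rangle=\Big\langle\big|e_t+f'(y_t)H^{-1}\phi(x_t^*)\big|_H^2+\frac{\sigma^2}2f''(y_t)-\frac\gamma2f'(y_t)^2\Big\rangle+O(\ell^{-5/2}). \tag{12}$$

*Proof.* Put $\Theta_t=2e_t^\top\phi(x_t^*)+\zeta_t$, $n_t=|e_t|+|\delta_t|$ and $\Lambda_t=1+|x_t^*|+|\eta_t|$. Then $|\Theta_t|\le Cn_t\Lambda_t$, $|\xi_t|\le C\Lambda_t^2$, and $\Lambda_t\in L^5$.

Removing $q_t$ from the argument of $f(y_{t+1})$ changes the average by $O(\ell^{-3})$. Next, dropping time indices,
$$\begin{aligned}|f(y+\xi+\Theta)-f(y+\xi)-f'(y)\Theta|&\le\frac{C|\Theta|}{\ell}\min\Big(1,\frac{|\xi|+|\Theta|}\ell\Big)\\&\le C\ell^{-3/2}n\Lambda^2+C\ell^{-4/3}(n\Lambda)^{4/3}.\end{aligned}$$
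By Hölder's inequality this averages to $O(\ell^{-5/2})$. Also
$$f(y+\xi)-f(y)=f'(y)\xi+\tfrac12f''(y)\xi^2+O(\ell^{-5/2}|\xi|^{5/2}).$$
Hence
$$\langle f(y_{t+1})-f(y_t)\rangle=\big\langle2f'(y_t)e_t^\top\phi(x_t^*)+\tfrac12f''(y_t)\,\mathbb E[\xi_t^2\mid\mathcal F_t]\big\rangle+O(\ell^{-5/2}).$$

Now let $\varphi$ be quadratic, and let $h$ be $\ell^2f''$ or $\ell^2(f')^2$. Then $|h|\le C$ and $|h(y')-h(y)|^2\le C|y'-y|/\ell$. Using (5), summation by parts and Cauchy–Schwarz,
$$\big|\langle h(y_t)(\varphi(x_t^*)-\mathbb E\varphi(x_0^*))\rangle\big|\le\frac C{|I|}+\big\langle|h(y_{t+1})-h(y_t)|\,|\widehat\varphi(x^*_{t+1})|\big\rangle\le C\ell^{-1/2}.$$
Apply this to $g$ and to $\mathbb E[\xi_t^2\mid\mathcal F_t]$, which is a quadratic polynomial in $x_t^*$ with mean $\sigma^2$. Completing the square in $e_t$ gives (12). ∎

### D. Proof of the Lower Bound

Take a pathwise feasible policy and a real number $c_R$ with $\mathrm{Reg}_T\le c_RT^{1/\beta}$ for large $T$. We prove $c_R\ge C_*$. Fix $h\in(0,1)$, and put $L=T^{1/\beta}$ and $I=[T,(1+h)T)\cap\mathbb Z$.

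*Step 1: splitting the regret.* Average (6) over $I$. We have $\langle|x_t|^2\rangle=O(1)$, $y_t^+\le S_t^+$ and $y_t^-\le S_t^-+G(x_t)$. Hence (3) gives $c_R\ge0$ and
$$\mathcal E_T+\lambda\langle y_t^+\rangle\le\big(c_R(1+h)+o(1)\big)L,\qquad\langle y_t^-\rangle=o(L).$$
Thus $c_E=\limsup\mathcal E_T/T^{1/\beta}$ is at most $c_R$. Let $T\to\infty$ along a sequence attaining this upper limit. Since $(1+h)^{1/\beta}-1\le h/\beta$,
$$\langle|e_t|_H^2\rangle\le\Big(\frac{c_E}\beta+o(1)\Big)\frac LT,\qquad\frac{\lambda\langle y_t^+\rangle}L\le c_R(1+h)-c_E+o(1). \tag{13}$$

*Step 2: the effort following large disturbances.* Fix an integer $k\ge2$. Let $P_{\mu,k}$ be the $k$-stage version of (8), which increases to $P_\mu$ as $k\to\infty$. Define
$$\Psi_k(v,b)=\max_{0\le\mu\le k}\big(v^\top P_{\mu,k}v-\mu(1+\tfrac1k)b\big),\qquad\Phi_k(s)=\int_{1/k<|v|^2<k}\Psi_k(v,s^+)\,\nu(dv).$$
Each $\Phi_k$ is bounded, continuous and nonincreasing, and it is convex on $[0,\infty)$. By monotone convergence, $\Phi_k(s)\uparrow\chi s^{1-\beta}$ for $s>0$.

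Mark the times $i$ with $i,i+k\in I$ and $1/k<|\eta_i|^2/L<k$. Marks are independent and each has probability $O(1/T)$, so their number has bounded second moment. Let $\mathcal B$ be the event that two marks are within distance $k$, or that $S_t<0$ for some $t\ge T$. By (3), $\mathbb P(\mathcal B)\to0$.

For a marked $i$, set $z_0=\eta_i$ and $z_j=Fz_{j-1}+Be_{i+j}$. The difference $\hat x_{i+j}-z_j$ is a fixed affine function of $\hat x_i,\eta_{i+1},\dots,\eta_{i+j-1}$. Outside $\mathcal B$ we have $\sum_{j=1}^kr_{i+j}\le S_i+(k+1)\rho$. Young's inequality therefore gives
$$\sum_{j=1}^k|z_j|_M^2\le(1+\tfrac1k)y_i^++N_i,\qquad N_i=C_k\Big(1+|x_i|^2+|\hat x_i|^2+\sum_{j=1}^k|\eta_{i+j}|^2\Big).$$
By the definition of $P_{\mu,k}$,
$$\sum_{j=1}^k|e_{i+j}|_H^2\ge\Psi_k(\eta_i,y_i^+)-kN_i .$$

Sum over the marks and take expectations. Since $N_i$ is independent of $\eta_i$ and $\langle N_t\rangle=O(1)$, the terms $kN_i$ contribute $O(1)$. Each marked $\Psi_k$ is $O(L)$, so by Cauchy–Schwarz the loss on $\mathcal B$ is $o(L)$.

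Assumption 2 gives
$$\frac TL\,\mathbb E\big[\Psi_k(\eta,Ls);\ 1/k<|\eta|^2/L<k\big]\to\Phi_k(s).$$
The convergence is uniform in $s\ge0$, because these functions are uniformly Lipschitz and vanish for $s\ge k\|\Pi\|$. Let $\iota_t$ indicate that $t$ is among the $k$ times following a mark. As $y_i$ is independent of $\eta_i$, we obtain
$$\langle|e_t|_H^2\,\iota_t\rangle\ge\frac LT\big(\langle\Phi_k(y_t/L)\rangle-o(1)\big). \tag{14}$$

*Step 3: the bound $\inf U$.* Take $s>(c_R-c_E)/\lambda$. For small $h$, (13), (14) and Jensen's inequality give $c_E\ge\beta\Phi_k(s)$. Letting $k\to\infty$ yields $U(s)\le\lambda s+c_E$. Letting $s\downarrow(c_R-c_E)/\lambda$ yields $\inf U\le c_R$. This settles every case except (9).

*Step 4: the eigenvalue bound.* Fix $\varepsilon>0$. Take a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-\varepsilon/2,N]$, has compact support in $(-\varepsilon,2N)$, and satisfies $|\omega'|\le2/N$ on $[N,\infty)$. Put $p_0(s)=\omega(s)p(s+\varepsilon)$. For large $N$, (10) and (11) give
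$$-\kappa(p_0'+p_0^2)(s)\ge C_*-U(s+\varepsilon)-\varepsilon\qquad(s\ge-\varepsilon/2).$$
For large $k$, Dini's theorem gives $3\Phi_k(s)\ge3\chi(s+\varepsilon)^{-2}-\varepsilon$ on the same half-line. Hence, for a sufficiently large $D$ and all real $s$,
$$-\kappa(p_0'+p_0^2)(s)+3\Phi_k(s)+\lambda s^++Ds^-\ge C_*-(\lambda+2)\varepsilon. \tag{15}$$

Apply Lemma 3 with $\ell=L$ and $f(y)=-(\sigma^2/\gamma)\int_0^{y/L}p_0$. Its hypothesis holds by Lemma 2 and $\mathcal E_{2T}=O(L)$. Since $f$ is bounded, the telescoping term is $O(1/T)$. Also
$$\frac{\sigma^2}2f''(y)-\frac\gamma2f'(y)^2=-\frac{\kappa}{3L^2}(p_0'+p_0^2)(y/L).$$
Keep the square on the right of (12) only where $\iota_t=1$. Since $\langle|\phi(x_t^*)|^2\iota_t\rangle\to0$, Cauchy–Schwarz bounds its average below by $\langle|e_t|_H^2\iota_t\rangle-o(L^{-2})$. Now (14) and (15) give
$$3L^2\langle|e_t|_H^2\rangle+\lambda\langle y_t^+\rangle/L\ge C_*-(\lambda+2)\varepsilon-o(1).$$
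By (13), the left side is at most $c_R(1+h)+o(1)$. Let $h,\varepsilon\downarrow0$. ∎

## IV. A Primal-dual Controller Matching the Lower Bound

In this section $\chi<\infty$. We take $\sigma>0$ and treat $\sigma=0$ at the end.

### A. The Algorithm

The controller uses two multipliers. A small one, $\theta_t$, regulates the reserve of a nominal copy of the plant. After a large disturbance, a second one, $\mu_t$, selects a response from (8).

Fix $\varepsilon>0$. On the epoch $j^4\le t<(j+1)^4$, $j\ge1$, put $L_t=j^{4/\beta}$, and let $L_0=1$. Thus $L_t\sim t^{1/\beta}$. The multiplier $\theta_t$ depends on a scaled reserve $s_t$ as follows.

- If $\beta<3$, choose $\alpha\in[7/24,1/3)$ with $1-2\alpha<1/\beta$. Set
$$\ell_t=(t+1)^\alpha,\qquad s_*=\big(\beta(\beta-1)\chi/\lambda\big)^{1/\beta},\qquad\theta_t=\frac{\sigma^2}{\gamma\ell_t}\operatorname{sgn}(s_*-s_t).$$
- If $\beta=3$, define $p_k(s)=k\tanh(p(s)/k)$ for $s>0$ and $p_k(s)=k$ for $s\le0$. Set $\alpha=7/24$, $s_*=0$, and
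$$k_t=L_t^{1/8},\qquad\ell_t=L_t/k_t,\qquad\theta_t=\frac{\sigma^2}{\gamma L_t}p_{k_t}(s_t).$$

In both cases $\ell_t\asymp(t+1)^\alpha$ and $|\gamma\theta_t|\le\sigma^2/\ell_t$. For a suitable $c_0>0$ and $d_T=c_0T^{-\alpha}$,
$$t<T,\ s_t<s_*\quad\Longrightarrow\quad\gamma\theta_t=\sigma^2/\ell_t\ge3d_T. \tag{16}$$
By (10) and (11), $|p^{(i)}|\le C(1+|p|)^{i+1}$ for $i=1,2$. Hence, for $k\ge1$, $p_k$ is nonincreasing and $C^2$, with $|p_k^{(i)}|\le Ck^{i+1}$ for $i=0,1,2$.

Let $\bar\mu_t=(t+1)^{1/100}$. The constant $\varepsilon_0>0$ below is fixed in Lemma 6.

**Algorithm 1.** Start from $x_0^\circ=x_0$ and $y_0^\circ=-G(x_0)$. For $t=0,1,\dots$:

1. Compute $s_t=y_t^\circ/L_t-2\varepsilon$, then $\theta_t$, and then $e_t^\circ=\theta_tH^{-1}\phi(x_t^\circ)$.
2. Apply $u_t=u^*(x_t)+e_t^\circ+\sum_{0\le i<t}e^i_{t-i}$, and recover $w_t$ from $x_{t+1}$.
3. In case (b) of Assumption 2, call $t$ a *shock* if $|\eta_t|^2>\varepsilon_0L_t$. In case (a) there are no shocks. Put $v_t=\eta_t$ at a shock and $v_t=0$ otherwise.
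4. With $b_t=(s_t^++\varepsilon)L_t$, let $\mu_t$ be the smallest maximizer of $v_t^\top P_\mu v_t-\mu b_t$ over $[0,\bar\mu_t]$. Let $(z^t_j,e^t_j)_j$ solve (8) for $(v_t,\mu_t)$. Put $\Delta_t=\sum_{j\ge1}|z_j^t|_M^2$ and $a_t=v_t^\top\Pi v_t-\Delta_t$.
5. Update
$$\begin{aligned}x_{t+1}^\circ&=Ax_t^\circ+B(u^*(x_t^\circ)+e_t^\circ)+w_t,\\ y_{t+1}^\circ&=y_t^\circ+\rho-r(x^\circ_{t+1}-\eta_t)+G(x_t^\circ)-G(x^\circ_{t+1})+a_t .\end{aligned}$$

Thus $\Delta_t$ is the risk that a shock is allowed to cause, and $a_t$ credits the risk saved by responding to it. The $v_t$ are independent, and the tail bound gives
$$\mathbb P(v_t\ne0)\le\frac C{t+1},\qquad\mathbb E|v_t|^q\le\frac{CL_t^{q/2}}{t+1}\quad(1\le q\le4). \tag{17}$$

**Lemma 4.** *We have $0\le a_t\le C|v_t|^2$ and $\sum_j|e_j^t|_H^2\le\Psi(v_t,b_t)$. Almost surely, $\Delta_t\le b_t$ for all large $t$. In case (b),*
$$\mathbb E\Psi(\eta,b)=(\chi+o(1))\,b^{1-\beta}\qquad(b\to\infty). \tag{18}$$

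*Proof.* We begin with (18). In polar coordinates, $\nu$ is the product of $z^{-2\beta-1}dz$ and an angular measure. Since $\chi<\infty$, the range of $W$ has a basis $(\mathbf v_i)$ with $\int_0^\infty\Psi(z\mathbf v_i,1)z^{-2\beta-1}dz<\infty$.

The function $\Psi(\cdot,1)$ is convex, even, and zero near the origin. On the range of $W$, it is therefore at most $h(|v|)$, where $h(z)=\sum_i\Psi(Cz\mathbf v_i,1)$ is finite and nondecreasing. In particular it is continuous there. The tail bound gives
$$b^\beta\,\mathbb E\big[h(|\eta|/\sqrt b);\ |\eta|>N\sqrt b\big]\le C\int_N^\infty h(z)z^{-2\beta-1}dz,$$
which tends to zero as $N\to\infty$. Truncation, Assumption 2(b) and $\Psi(\eta,b)=b\Psi(\eta/\sqrt b,1)$ give (18).

The map $\mu\mapsto v_t^\top P_\mu v_t$ is concave and differentiable. By the envelope theorem, its derivative is $v_t^\top\Pi v_t$ at zero and $\Delta_t$ at $\mu_t$. This gives the bounds on $a_t$. If $\mu_t>0$, then $\Delta_t\ge b_t$. Hence the effort $v_t^\top P_{\mu_t}v_t-\mu_t\Delta_t$ is always at most $\Psi(v_t,b_t)$.

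If $\Delta_t>b_t$, then $\mu_t=\bar\mu_t$ and $v_t^\top P_{\mu_t}v_t\ge\bar\mu_t\varepsilon L_t$. This implies $\Psi(\eta_t,\varepsilon L_t/2)\ge\bar\mu_t\varepsilon L_t/2$. By (18) and Markov's inequality, this event has probability $O(t^{-1.01})$. Borel–Cantelli finishes the proof. ∎

### B. Behaviour of the Nominal Reserve

Since $F$ is stable and $|\theta_t|\le C/\ell_t\to0$, we have
$$\|x_t^\circ\|_4\le C,\qquad\|e_t^\circ\|_4+\|x_t^\circ-x_t^*\|_4\le C/\ell_t. \tag{19}$$
Write $g_t=g(x_t^*)$. Applying (7) to the nominal plant gives
$$y_{t+1}^\circ-y_t^\circ=\xi_t+a_t+\theta_tg_t+\zeta_t^\circ+q_t^\circ, \tag{20}$$
where $\zeta_t^\circ$ is a martingale difference, $\|\zeta_t^\circ\|_2\le C/\ell_t$, and $\|q_t^\circ\|_2\le C/\ell_t^2$.

**Lemma 5.** *There are random variables $\mathcal R_T\ge0$, with $\mathbb E\mathcal R_T=O(T^{1/4})$ and $\mathcal R_T=o(T^{1/3})$ almost surely, such that the following holds. Let $T^{-1/3}\le d\le T^{-1/4}$ and $0\le i<T$. For either choice of sign, if $\pm\gamma\theta_t\ge3d$ for all $i<t<T$, then*
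$$\pm(y_T^\circ-y_i^\circ)\ge\sum_{t=i}^{T-1}\big(\pm(\xi_t+a_t)+2d\big)-\mathcal R_T. \tag{21}$$

*Proof.* Sum (20) and use $g_t\ge0$. Then (21) holds with $\mathcal R_T$ a constant multiple of
$$1+T^{-1/4}\max_{j\le T}\Big|\sum_{t<j}(g_t-\gamma)\Big|+\max_{t<T}\frac{g_t}{\ell_t}+\max_{j\le T}\Big|\sum_{t<j}\zeta_t^\circ\Big|+\sum_{t<T}\big(|q_t^\circ|-T^{-1/3}\big)^+ .$$
By (5) and Doob's inequality, the first maximum has mean $O(\sqrt T)$. The other two maxima have mean at most $C(\sum_{t<T}\ell_t^{-2})^{1/2}=O(T^{5/24})$. The last sum has mean at most
$$C\sum_{t\le\sqrt T}\ell_t^{-2}+CT^{1/3}\sum_{t>\sqrt T}\ell_t^{-4}=O(T^{1/4}).$$
Each term is a power of $T$ times a nondecreasing process. Markov's inequality and Borel–Cantelli along $T=2^j$ give the almost sure bound. ∎

Define
$$D_T(d)=\max_{0\le i\le T}\Big(\Big|\sum_{t=i}^{T-1}\xi_t\Big|-d(T-i)\Big),\qquad D_T'=\max_{0\le i\le T}\sum_{t=i}^{T-1}\big(-\xi_t-v_t^\top\Pi v_t-d_T\big).$$

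**Lemma 6.** *For every $d>0$, $\mathbb ED_T(d)\le\sigma^2/d+d$. If $\varepsilon_0$ is small enough, then almost surely $D_T'\le\varepsilon L_T/6$ for all large $T$.*

*Proof.* The first claim follows from Kingman's argument [17]. Let $Y_0=0$ and $Y_{t+1}=(Y_t+\xi_t-d)^+$. Squaring gives
$$\mathbb EY_{t+1}^2\le\mathbb EY_t^2-2d\,\mathbb EY_t+\sigma^2+d^2 .$$
Thus all time averages of $\mathbb EY_t$ are at most $(\sigma^2+d^2)/(2d)$. Since $Y_T=\max_i\sum_{t=i}^{T-1}(\xi_t-d)$, stationarity makes $\mathbb EY_T$ nondecreasing, so the bound holds for each $T$. Add the same bound for $-\xi_t$.

For the second claim, write $-\xi_t-v_t^\top\Pi v_t=\xi_t^{(1)}+\xi_t^{(2)}$, where
$$\xi_t^{(1)}=\nabla G(x^*_{t+1}-\eta_t)^\top\eta_t,\qquad\xi_t^{(2)}=\eta_t^\top\Pi\eta_t\,\mathbf 1\{|\eta_t|^2\le\varepsilon_0L_t\}-\operatorname{tr}\Pi W .$$
This identity is exact in case (b). In case (a) it fails only finitely often, by Borel–Cantelli. We assign the drift $d_T/2$ to each part.

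We use the following consequence of [18, Corollary 2.1]. Suppose a centred stationary function of an i.i.d. sequence is in $L^3$, and resampling the input at lag $j$ changes it by a geometrically small amount in $L^3$. Then a copy of its partial-sum process equals a multiple of a Brownian motion plus $o(T^{1/3})$, almost surely.

This applies to $\xi^{(1)}$ because $F$ is stable. The maximum of a Brownian motion with drift $-d_T/2$ exceeds $z$ with probability at most $e^{-cd_Tz}$. So $\xi^{(1)}$ contributes $o(T^{1/3})+O(d_T^{-1}\log T)=o(L_T)$ almost surely.

The $\xi_t^{(2)}$ are independent, with nonpositive means and bounded second moments. For $t<T$ they are at most $m=(1+\|\Pi\|)\varepsilon_0L_T$. Put $N=4/(1/3-\alpha)$ and $n_T=\lceil2Nm/d_T\rceil$. By Bennett's inequality [19, Theorem 2.9], their sum over any window of length at most $n_T$ exceeds $Nm$ with probability at most
$$\big(Cn_T/(Nm^2)\big)^N=O(T^{-4}).$$
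By a union bound and Borel–Cantelli, almost surely no such window in $[0,T)$ has sum above $Nm$ once $T$ is large. Split $[i,T)$ into windows of length $n_T$ and one shorter window. The drift cancels each full window, so $\xi^{(2)}$ contributes at most $Nm$. Choose $\varepsilon_0$ with $N(1+\|\Pi\|)\varepsilon_0<\varepsilon/6$. ∎

**Lemma 7.** *We have $\mathbb E(y_T^\circ)^-=O(T^\alpha)$ and $\mathbb E(s_*-s_T)^+\to0$. Almost surely, $y_T^\circ\ge\varepsilon L_T/2$ for all large $T$.*

*Proof.* Let $i$ be the last time before $T$ with $s_i\ge s_*$, or $i=0$ if there is none. By (16), inequality (21) applies with the plus sign and $d=d_T$.

If $T-i\le T^{0.9}$, then $L_i\sim L_T$. Otherwise $d_T(T-i)\ge T^{0.56}$ for large $T$, which dominates $L_T$. Since $a_t\ge0$, both cases give
$$y_T^\circ\ge(s_*+2\varepsilon-o(1))L_T-D_T(d_T)-\mathcal R_T,$$
with a deterministic $o(1)$. This proves the claims about expectations.

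Substituting $a_t=v_t^\top\Pi v_t-\Delta_t$ in (21) gives, almost surely for large $T$,
$$y_T^\circ\ge y_j^\circ+d_T(T-j)-\sum_{t=j}^{T-1}\Delta_t-\frac{\varepsilon L_T}5\qquad(i\le j<T). \tag{22}$$
Two further almost sure facts follow from (17).

- $\sum_{t<T}\Delta_t=o(T^{0.55})$, because this sum is nondecreasing and has mean $O(\sqrt T)$.
- For large $T$, the interval $[T-2T^{0.9},T)$ contains at most one shock. Indeed, a shock at $t$ together with another in the preceding $4t^{0.9}$ steps has probability $O(t^{-1.1})$.

Suppose $T-i>T^{0.9}$, or $[i,T)$ contains no shock. Then (22) with $j=i$ gives $y_T^\circ\ge\frac74\varepsilon L_T$. In particular, this bound holds whenever $[T-T^{0.9},T)$ contains no shock.

In the remaining case, $[i,T)$ contains exactly one shock $j$, and $[j-j^{0.9},j)$ contains none. Therefore $y_j^\circ\ge\frac74\varepsilon L_j$. By Lemma 4,
$$y_j^\circ-\Delta_j\ge y_j^\circ-b_j=\min(y_j^\circ-\varepsilon L_j,\ \varepsilon L_j)\ge\tfrac34\varepsilon L_j .$$
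Now (22) gives $y_T^\circ\ge\varepsilon L_T/2$. ∎

Let $\pi$ be the point mass at $s_*$ if $\beta<3$, and the law with density $\psi^2$ if $\beta=3$.

**Lemma 8.** *The sequence $s_T$ is uniformly integrable and converges in law to $\pi$.*

*Proof.* The credits satisfy
$$Z_T:=\max_{i\le T}\sum_{t=i}^{T-1}(a_t-T^{-1/3})\le\sum_{T-T^{0.9}\le t<T}a_t+T^{-0.56}\Big(\sum_{t<T}a_t\Big)^2,$$
so $\mathbb EZ_T=o(L_T)$ by (17). Suppose that $s_t>\bar s\ge0$ implies $\gamma\theta_t\le-3d$ for $t_0\le t<T$. Applying (21) from the last such $t$ with $s_t\le\bar s$, or from $t_0$, gives
$$y_T^\circ\le(\bar s+2\varepsilon)L_T+|y^\circ_{t_0}|+D_T(d)+Z_T+\mathcal R_T .$$

For $\beta<3$, take $\bar s=s_*$, $t_0=0$ and $d=d_T$. With Lemma 7, this proves $s_T\to s_*$ in $L^1$.

For $\beta=3$, fix $N\ge1$. Since $p(s)\to-\infty$ and $k_t\to\infty$, we may take $d=NT^{-1/3}$ with suitable fixed $\bar s$ and $t_0$. Then $\limsup\mathbb E(s_T-\bar s)^+\le\sigma^2/N$. With Lemma 7, this proves uniform integrability.

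It remains to identify the limit when $\beta=3$. Fix $\tau_0>0$ and $N>1$, and put $t_1=T-\lfloor\tau_0L_T^2/\sigma^2\rfloor$. Regard $\theta_t=\theta_t(y)$ as a function of the nominal reserve. Run a copy $\tilde y_t$ of (20) on $[t_1,T]$, using $\theta_t(\tilde y_t)$ and leaving all other terms unchanged. Start its scaled value $\tilde s_t$ at the projection of $s_{t_1}$ onto $[1/N,N]$.

The function $\theta_t(\cdot)$ is nonincreasing and $C\ell_t^{-2}$-Lipschitz. So $y\mapsto y+\theta_t(y)g_t$ is nonexpansive if $g_t\le c\ell_t^2$. This holds throughout the window with probability $1-O(L_T^2\ell_T^{-4})\to1$. On that event,
$$|s_T-\tilde s_T|\le\operatorname{dist}(s_{t_1},[1/N,N]).$$
By Lemma 7 and uniform integrability, the upper limit in $T$ of the mean of the right side tends to zero as $N\to\infty$, uniformly in $\tau_0$.

On the time scale $\tau=\sigma^2(t-t_1)/L_T^2$, with sums starting at $t_1$, we have the following limits.

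- $L_T^{-1}\sum\xi_t$ converges to a standard Brownian motion $\mathbb B$, by the functional central limit theorem for stationary ergodic martingale differences [20]. The limit is independent of any limit of $\tilde s_{t_1}$, since the influence of $x^*_{t_1}$ on $\xi_t$ decays geometrically.
- $L_T^{-1}\sum(a_t+\zeta_t^\circ+q_t^\circ)\to0$ and $\sigma^2(\gamma L_T^2)^{-1}\sum g_t\to\tau$, uniformly in probability.
- $\gamma\sigma^{-2}L_T\,\theta_t(L_T(s+2\varepsilon))\to p(s)$, locally uniformly in $s>0$ and uniformly over the window.

Pass to a subsequence on which $\tilde s_{t_1}$ converges jointly with these processes, and use a Skorokhod representation. Until they leave a compact subset of $(0,\infty)$, the paths $\tilde s$ are asymptotically equicontinuous, and every limit solves
$$dY=p(Y)\,d\tau+d\mathbb B .$$
The drift is locally Lipschitz, so the solution is unique. Its scale density $\psi^{-2}$ is nonintegrable at both endpoints by (11), and its speed density is proportional to $\psi^2$. Hence $Y$ never leaves $(0,\infty)$ and converges in law to $\pi$ from every starting point [21, Chapter 23]. Solutions are ordered by their starting points, so this convergence is uniform over $[1/N,N]$.

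The localization can therefore be removed, and $\tilde s_T$ converges in law to $Y_{\tau_0}$ along the subsequence. Let $\tau_0\to\infty$ and then $N\to\infty$. ∎

### C. Proof of the Upper Bound

*Step 1: from the nominal plant to the true plant.* Let $\mu\le\bar\mu_T$. The minimizer of (8) is a time-invariant linear feedback. Since $P_\mu\preceq\mu\Pi$ and $F$ is stable, it satisfies
$$\sum_{j\ge1}|e_j|^2+\sum_{j\ge0}|z_j|^2\le C\bar\mu_T|z_0|^2 .$$
The Lyapunov function $z_0\mapsto\sum_{j\ge0}|z_j|^2$ therefore contracts by a factor $1-c/\bar\mu_T$ per step. For $i<T$, each of $|z_j^i|$, $|e_j^i|$ and $|F^jv_i|$ is thus at most $h_j|v_i|$, where
$$h_j=C\bar\mu_T(1-c/\bar\mu_T)^j,\qquad\sum_jh_j\le C\bar\mu_T^2 .$$

Put $\tilde x_t=x_t^\circ-\sum_{i<t}F^{t-1-i}v_i$, with $v_i=0$ for $i<0$. By linearity, $x_t=\tilde x_t+\sum_{i<t}z^i_{t-1-i}$. Expand the true and nominal risks, $G(x_T^\circ)$, and the efforts $|e_t|_H^2$ in these components. The total of all cross terms is at most
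$$X_T=C\sum_{0\le i<t\le T}h_{t-1-i}|v_i|\Big(1+|\tilde x_t|+|e_t^\circ|+\sum_{j<t,\,j\ne i}h_{t-1-j}|v_j|\Big).$$
Collecting the diagonal terms, and using $\sum_{j\ge T-i}|F^jv_i|_M^2=|F^{T-1-i}v_i|_\Pi^2$, gives
$$\Big|S_T-y_T^\circ-G(\tilde x_T)-\sum_{i<T}\sum_{j\ge T-i}|z_j^i|_M^2\Big|\le X_T, \tag{23}$$
$$\sum_{t<T}|e_t|_H^2\le\sum_{t<T}|e_t^\circ|_H^2+\sum_{t<T}\Psi(v_t,b_t)+X_T. \tag{24}$$

To estimate $X_T$, write
$$\tilde x_t=(x_t^\circ-x_t^*)+\mathbb Ex_0^*+\sum_{j=-\infty}^{t-1}F^{t-1-j}(\eta_j-v_j).$$
Noise terms with $j\ne i$ are independent of $v_i$, and $|v_i|\,|\eta_i-v_i|=0$. By (17), $\mathbb E|v_i|\le C(i+1)^{-3/4}$. By (17), (19) and Hölder's inequality, for $t>i$,
$$\mathbb E\big[|v_i|(|x_t^\circ-x_t^*|+|e_t^\circ|)\big]\le C\|v_i\|_{4/3}/\ell_t\le C(i+1)^{-3/4}.$$
Consequently $\mathbb EX_T\le C\bar\mu_T^4T^{1/4}=O(T^{0.29})$. As $X_T$ is nondecreasing, it is also $o(T^{1/3})$ almost surely.

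By (23), $S_T\ge y_T^\circ-X_T$. Lemma 7 now proves both conditions in (3).

The double sum in (23) has mean $O(\bar\mu_T^4)$, and $\mathbb EG(\tilde x_T)=O(1)$. Lemma 8 therefore gives
$$\mathbb ES_T=\Big(\int s\,d\pi+2\varepsilon+o(1)\Big)T^{1/\beta}. \tag{25}$$
Moreover, $\|x_T-x_T^\circ\|_2\le C\sum_{i<T}h_{T-1-i}(i+1)^{-1/4}\to0$. Thus the state is mean-square bounded.

*Step 2: the effort.* The variable $b_t\ge\varepsilon L_t$ is independent of $\eta_t$. By (18), Lemma 8 and $\sum_{t<T}L_t^{1-\beta}\sim\beta T^{1/\beta}$,
$$\sum_{t<T}\mathbb E\Psi(v_t,b_t)\le\Big(\beta\chi\int(s+\varepsilon)^{1-\beta}d\pi+o(1)\Big)T^{1/\beta}. \tag{26}$$
In case (a) the left side is zero.

If $\beta<3$, the nominal effort is $O(T^{1-2\alpha})=o(T^{1/\beta})$. Then (6) and (24)–(26) give
$$\limsup\mathrm{Reg}_T/T^{1/\beta}\le C_*+2\lambda\varepsilon. \tag{27}$$

If $\beta=3$, apply Lemma 3 to the nominal plant on one epoch $I$, where $L,k,\ell$ are constant. The credits can be absorbed into $q_t$, since $\mathbb Ea_t=O(L^{-2})$. Take
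$$f(y)=-\frac{\sigma^2}\gamma\int_0^{y/L-2\varepsilon}p_k,\qquad\text{so that}\quad f'(y_t^\circ)=-\theta_t .$$
By (19), the square on the right of (12) has mean $O(\ell^{-4})$. By Lemma 8, the telescoping term is $O(k/|I|)$, and $|I|\asymp L^{9/4}$. These terms and the error $O(\ell^{-5/2})$ are all $o(L^{-2})$. Hence
$$3L^2\langle|e_t^\circ|_H^2\rangle=-\kappa\big\langle(p_k'+p_k^2)(s_t)\big\rangle+o(1).$$
From (10) and $|z|\operatorname{sech}z\le|\tanh z|$,
$$-\kappa(p_k'+p_k^2)(s)\le\big(C_*-U(s)\big)\operatorname{sech}^2\!\big(p(s)/k\big)\,\mathbf 1\{s>0\}.$$
The right side is at most $C_*$ and converges to $C_*-U$ locally uniformly on $(0,\infty)$. Lemma 8, Fatou's lemma and summation over epochs give
$$\sum_{t<T}\mathbb E|e_t^\circ|_H^2\le\Big(C_*-\int U\,d\pi+o(1)\Big)T^{1/3}.$$
Combining this with (6) and (24)–(26) proves (27) again.

By (25), $J_c=\rho$, and by (27), $J\le J^*$. So Algorithm 1 solves (2).

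*Step 3: the case $\sigma=0$.* Use $e_t=(t+1)^{-3/4}H^{-1}\phi(x_t)$. Equation (20) then holds for $y_t$, with $\xi_t=a_t=0$ and $\theta_t=1/\ell_t=(t+1)^{-3/4}$. The two error series converge almost surely and in $L^1$. The sum $\sum_{t<T}\theta_tg_t$ is nonnegative, has mean $O(T^{1/4})$, and tends to infinity by the ergodic theorem. This policy is mean-square bounded and pathwise feasible, has regret $O(T^{1/4})$, and solves (2). Theorem 1 is proved. ∎

*Proof of Corollary 1.* If $\lambda>0$, apply Theorem 1 in case (a) with $\beta=2$, where $C_*=0$. If $\lambda=0$ and $J_c(u^*)=\rho$, the same construction and proof apply with $s_*=0$.

If $J_c(u^*)<\rho$, use $u^*$, whose regret is bounded. Its reserve is $(\rho-J_c(u^*))T$ plus a term that is $o(T)$ almost surely and has second moment $O(T)$. Thus $S_T\to\infty$ and $\mathbb ES_T^-=O(1)$. ∎

## V. An Example

Let $A=B=Q=R=1$, and let the noise be symmetric with unit variance. Then $r(z)=4z^2+\operatorname{Var}(w_0^2)$. Take $\rho=\operatorname{Var}(w_0^2)+\frac12$. Direct computation gives
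$$\lambda=\tfrac1{12},\quad u^*(x)=-\tfrac23x,\quad H=3,\quad\Pi=\tfrac12,\quad\gamma=\tfrac{27}{16},\quad\sigma^2=\tfrac\rho4,\quad\kappa=\tfrac{\rho^2}{18}.$$
For Gaussian noise, Theorem 1 gives the optimal regret constant $C_*\approx0.3135$ on the scale $T^{1/3}$.

The optimal responses in (8) are $z_j=f^jv$ with $0<f\le\frac13$. Their risk is $4f^2v^2/(1-f^2)$, and their effort is $3(\frac13-f)^2v^2/(1-f^2)$. Eliminating $f$ gives
$$\Psi(v,b)=\tfrac1{12}\Big[\big(\sqrt{4v^2+b}-3\sqrt b\,\big)^+\Big]^2 .$$
If $\mathbb P(w_0^2>z)\sim c_wz^{-\beta}$ with $c_w>0$ and $2<\beta\le3$, integration by parts yields
$$\chi=\frac{c_w}3\int_2^\infty\Big(1-\frac3{\sqrt{4z+1}}\Big)z^{-\beta}\,dz\in(0,\infty).$$
Every regret exponent in $[1/3,1/2)$ therefore occurs. In particular, the exponent $1/2$ in Corollary 1 cannot be lowered under four moments alone.

Whether $\chi$ is finite depends on the plant. If a stabilizing gain $\tilde K$ satisfies $M(A-B\tilde K)=0$, then $P_\mu$ is bounded in $\mu$ and $\chi<\infty$.

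In contrast, append to the example an uncontrolled state $x'_{t+1}=x'_t/2+w'_t$, where $w'$ is an independent copy of $w$. Take $Q=I$ and any $\rho$ for which Slater's condition holds and the constraint binds. Then $v^\top P_\mu v\ge\frac43\mu(v')^2$, where $v'$ is the new coordinate of $v$, so $\chi=\infty$. No pathwise feasible policy has regret $O(T^{1/\beta})$. Every larger exponent is still achievable by case (a) of Theorem 1.

## VI. Conclusion

The optimal average cost of the risk-constrained LQR can be attained while the cumulative risk budget is violated only finitely often. We have determined the least regret of this guarantee, including its constant, and located a transition at noise tail index six.

The controller requires the model and the noise law, and our analysis does not give an explicit bound on the time of the last violation. Learning the controller from data and handling several simultaneous risk constraints are left for future work.
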